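# Learning One ℓ₁-norm Neuron on B-bit Inputs in Polynomial Time Takes Exactly 2^B − 1 Neurons, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

An ℓ_p-norm convolution compares an input window with a kernel by distance. We determine how many such neurons a polynomial-time online learner must use to compete with just one of them. Fix positive integers $p$ and $B$. Inputs have $d$ coordinates of $B$ bits each, a neuron outputs $\|x-w\|_p^p$, and the loss is the squared error. The threshold is $D=2^B-1$ for odd $p$ and $D=\min\{p,2^B\}-1$ for even $p$. With $D$ neurons and a linear read-out, regret $O(d^2\sqrt T)$ over $T$ rounds is attainable. With fewer first-layer neurons, worst-case regret is $\Omega(dT)$ on every polynomial horizon unless NP ⊆ BPP. The lower bound holds even when one neuron produces the labels exactly, and even when the first layer is followed by a piecewise affine network of any fixed size. For $T\ge d^2$, a randomized learner with one neuron matches it up to a constant factor. For ℓ₁ convolution on 8-bit inputs, the threshold is 255.

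## 1 Introduction

Distance-based convolution replaces the inner product of a window $x\in\mathbb R^d$ and a kernel $w$ by a function of $x-w$. Zhang et al. [1] study this operation for ℓ_p-norms and recommend $p=1$, which needs no multiplications. We consider the neuron

$$\nu_w(x)=\|x-w\|_p^p=\sum_{i=1}^d|x_i-w_i|^p. \tag{1}$$

For $p=1$, this is their neuron on one window, up to sign. For larger $p$, we omit the final root.

They observe that ℓ₁-norm Nets are difficult to train, and propose an optimizer called OMD. Its guarantee [1, Theorem 2] is $O(\sqrt T)$ regret for convex losses. The squared error of an ℓ₁ neuron, however, is generally not convex in the kernel. We ask whether any efficient optimizer can extend the guarantee to this loss, perhaps after enlarging the network.

For $B$-bit inputs, the answer depends on whether the first layer has at least

$$D=D(p,B)=\begin{cases}2^B-1,&p\text{ odd},\\ \min\{p,2^B\}-1,&p\text{ even}\end{cases} \tag{2}$$

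neurons. Under NP ⊄ BPP, a narrower first layer cannot be repaired by a different gradient rule, a different learning rate, or a fixed number of later piecewise affine units. The obstruction is computational, since the target is itself a single neuron.

Table 1: **Least first-layer width for efficient sublinear regret against one neuron**, assuming NP ⊄ BPP.

| | $B=1$ | $B=2$ | $B=4$ | $B=8$ |
|---|---|---|---|---|
| $p=1,3,5,\dots$ | 1 | 3 | 15 | 255 |
| $p=2$ | 1 | 1 | 1 | 1 |
| $p=4$ | 1 | 3 | 3 | 3 |
| $p=6$ | 1 | 3 | 5 | 5 |

**Contributions.** For fixed positive integers $p$ and $B$:

1) We show that $D$ neurons with fixed read-out weights represent every mixture of neurons on $B$-bit inputs.
2) Assuming NP ⊄ BPP, we prove $\Omega(dT)$ regret on polynomial horizons for efficient learners with fewer than $D$ first-layer neurons and a fixed-size piecewise affine head.
3) We give efficient learners with regret $O(d^2\sqrt T)$ at width $D$ and expected regret $O(dT+d^2\sqrt T)$ at width one. Thus the lower bound is sharp in the width and, for $T\ge d^2$, in the order of the regret.

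## 2 Related Work

**Distance-based Neurons.** AdderNet [2] uses ℓ₁ filters and trains them with modified gradients. Universal approximation is studied in [1, 3], certified robustness for $p=\infty$ in [4], and the VC dimension of distance balls in [5]. We know of no earlier computational lower bound on the width needed to learn such a neuron.

**Hardness of Training.** Blum and Rivest [6] proved that training a three-node threshold network is NP-complete. Their work and that of Pitt and Valiant [7] show that a larger representation can make learning tractable. Goel et al. [8] show that fitting one ReLU to arbitrary labels is NP-hard, and that two ReLUs are hard even with exact labels. Doron-Arad, Mehalel and Mossel [9] give conditional lower bounds for proper online learning of small ReLU networks. Closest in spirit, Khot and Saket [10] rule out learning two halfspaces by any constant number of halfspaces. In our setting the target is one neuron, and we find the exact width at which hardness ends.

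**Proof Techniques.** Our reduction uses a principle from promise constraint satisfaction: if valid local solutions depend on boundedly many labels, then they decode Label Cover [11, 12]. We obtain the bounded dependence from a dimension deficit, using Warren's theorem [13]. The gap between zero error and error $\sqrt d$ parallels the discrepancy hardness of [14]. For the upper bounds we use lazy gradient descent [15] and, for even $p$, the classical idea behind Markov's moment problem [16].

## 3 Methodology

**Notations.** Throughout, $p,B\ge1$ are fixed integers, $M=2^B-1$, and $X=\{0,\dots,M\}$. Implicit constants may depend on $p$ and $B$. An *$(H,K)$-network* is a function

$$F(x)=\rho\big(\nu_{w_1}(x),\dots,\nu_{w_H}(x)\big),\qquad w_h\in\mathbb R^d,$$

for which there are $K$ affine functions such that the head $\rho$ agrees at each point with one of them. A linear read-out with a bias has $K=1$. A fixed architecture made of affine maps, ReLUs, maxima, and ℓ₁ or ℓ_∞ neurons has $K$ bounded independently of its weights. We place no bound on the kernels or weights.

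### 3.1 Regret

As in [1], the learner commits to its parameters before seeing the loss. In round $t\le T$, it outputs a network $F_t$. It then receives $x_t\in X^d$ and an integer $y_t\in[0,dM^p]$. The examples do not depend on the learner's random choices. Its regret is

$$R_T=\sum_{t=1}^T(F_t(x_t)-y_t)^2-\min_{w\in[0,M]^d}\sum_{t=1}^T(\nu_w(x_t)-y_t)^2. \tag{3}$$

The learner is *efficient* if it produces and evaluates its networks in time polynomial in $d$ and $T$. Examples are *realizable* if some $w\in[0,M]^d$ satisfies $y=\nu_w(x)$ for all of them.

### 3.2 Exact Representation

At width $D$, the networks contain the convex hull of all single neurons with kernels in $[0,M]^d$.

**Theorem 1.** *There are rational numbers $a_1,\dots,a_D$, depending only on $p$ and $B$, with the following property. For every $d$ and all probability measures $\mu_1,\dots,\mu_d$ on $[0,M]$, there are $b\in\mathbb R$ and $w_1,\dots,w_D\in[0,M]^d$ such that*

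$$\sum_{i=1}^d\int|x_i-t|^p\,d\mu_i(t)=b+\sum_{h=1}^Da_h\nu_{w_h}(x)\qquad\text{for all }x\in X^d.$$

The difficulty is that all $d$ coordinates share the same read-out weights. The proof is in Sec. A.1.

For $p=1$ there is an explicit solution. Take $a_h=(-1)^{h-1}$ and restrict $w_h$ to $[h-1,h]^d$. When $x_i$ moves from $m-1$ to $m$, the changes in the neurons $h\ne m$ cancel, because $M$ is odd. Any desired increment $\theta_{m,i}\in[-1,1]$ is therefore produced by

$$w_{m,i}=m-\tfrac12+\tfrac12(-1)^m\theta_{m,i}. \tag{4}$$

On these boxes the output at an integer input is affine in the kernels. Hence the squared error satisfies the convexity hypothesis of [1, Theorem 2].

### 3.3 Lower Bound

Removing one neuron makes efficient learning impossible in the following sense.

**Theorem 2.** *Assume NP ⊄ BPP. There is $c=c(p,B)>0$ for which the following holds. Fix $1\le H<D$, an integer $K\ge1$, and a polynomial $T=T(d)$ with positive integer values. Consider any efficient, possibly randomized, learner that outputs $(H,K)$-networks. For infinitely many $d$, there is a distribution of realizable examples such that, on independent samples from it,*

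$$\mathbb E R_T\ge \frac{c}{K^2}\,dT.$$

The idea is as follows. In one coordinate, the possible contributions of the target span an affine space of dimension $D$. For a fixed read-out, the learner has only $H<D$ parameters in that coordinate. We build examples on which a mixture of many candidate solutions would force these $H$ parameters to visit every cell of a large $D$-dimensional grid. This is impossible, so an accurate network must single out a few candidates. The proof is in Sec. A.2.

The reduction also has a deterministic consequence.

**Corollary 1.** *Suppose $D\ge2$. Given a finite list of examples, it is NP-hard to distinguish the case that they are realizable from the case that no $(D-1,1)$-network fits them exactly.*

Taking roots does not change whether one neuron fits exactly. Thus deciding whether some $w$ satisfies all the equations $\|x_t-w\|_p=y_t^{1/p}$ is NP-hard for every positive integer $p\ne2$, already on 2-bit inputs.

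## 4 Optimization

To match Theorem 2, we optimize over mixtures and then convert each mixture into a network.

Let $\phi_t\in\mathbb R^X$ be the function $\phi_t(x)=|x-t|^p$. Put

$$I_T=\{jM/T:0\le j\le T\},\qquad P=\operatorname{conv}\{\phi_t:t\in I_T\}.$$

For $g=(g_1,\dots,g_d)\in P^d$, write $G_g(x)=\sum_i g_i(x_i)$.

**Algorithm 1**

Set $S=0\in(\mathbb R^X)^d$ and $\eta=1/(d\lceil\sqrt T\rceil)$. In each round:

1. Let $g$ be the Euclidean projection of $-\eta S$ onto $P^d$. Write each $g_i$ as $\int\phi_t\,d\mu_i(t)$, with $\mu_i$ supported on $I_T$.
2. Output one of the following.
   - **Wide version.** For each $i$, choose $(w_{1,i},\dots,w_{D,i})\in I_T^D$ and $b_i$ to minimize $\|g_i-b_i-\sum_h a_h\phi_{w_{h,i}}\|_\infty$. Output $\sum_i b_i+\sum_h a_h\nu_{w_h}$.
   - **Single-neuron version.** Draw $w_i\sim\mu_i$ independently and output $\nu_w$.
3. Receive $(x,y)$. Round $2(G_g(x)-y)$ to the nearest multiple of $1/T$, and add it to $S_i(x_i)$ for every $i$.

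**Theorem 3.** *Both versions are efficient. On every sequence of examples, the wide version has $R_T=O(d^2\sqrt T)$, and the single-neuron version has*

$$\mathbb E R_T\le \tfrac14M^{2p}dT+O(d^2\sqrt T).$$

The proof is in Sec. A.3. Assume NP ⊄ BPP, fix $K$, and take a polynomial horizon $T\ge d^2$. Theorems 2 and 3 show that the best efficient guarantee on regret per round has order $d$ at every width from $1$ to $D-1$. At width $D$ it is $O(d^2/\sqrt T)$.

The restriction on running time is necessary. Exponential weights over the $(T+1)^d$ kernels in $I_T^d$ uses one neuron and has expected regret $O(d^2\sqrt{dT\log(T+1)})$ [15].

## 5 Limitations and Broader Impact

The lower bound concerns worst-case distributions and growing window dimension $d$. Its constant is very small, and it makes no prediction about a particular benchmark. It assumes that the head sees the input only through the first layer. For $p>1$, the width threshold concerns the powered neuron (1). We do not treat non-integer $p$ or $p=\infty$.

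The search in the wide version of Algorithm 1 is polynomial only because $p$ and $B$ are fixed. For $p=1$, Eq. (4) removes that search.

## 6 Conclusion

Under NP ⊄ BPP, we determined the first-layer width needed for efficient sublinear squared-error regret against one neuron $\|x-w\|_p^p$ on $B$-bit inputs. For ℓ₁ convolution it is $2^B-1$, while the squared ℓ₂ neuron needs no extra width. This marks how far a regret guarantee like that of [1] can be extended to the neuron's own loss.

# Appendix

## A Additional Theoretical Analysis

Let $W$ be the space of real functions on $X$ modulo constants. We identify it with $\mathbb R^M$ by subtracting the value at zero. The class of $\phi_t$ is

$$\gamma(t)=\big(|x-t|^p-|t|^p\big)_{x=1}^M.$$

The steps $\sigma_m(x)=\operatorname{sgn}(x-m+\frac12)$, for $1\le m\le M$, form a basis of $W$. The coefficient of $\sigma_m$ in a function $f$ is $(f(m)-f(m-1))/2$.

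### A.1 Proof of Theorem 1

**Lemma 1.** *The affine hull of $\gamma([0,M])$ has dimension $D$. If $D=M$, then $\sigma_m$ belongs to $V_m=\operatorname{span}\{\gamma'(t):m-1<t<m\}$ for every $m$.*

*Proof.* The direction space of the affine hull is $\sum_mV_m$. As $t$ ranges over an interval, the polynomials $(x-t)^{p-1}$ span all polynomials of degree at most $p-1$.

For odd $p$ and $m-1<t<m$, we have $\phi_t(x)=\sigma_m(x)(x-t)^p$ on $X$. Hence $\sigma_m\in V_m$, and the dimension is $M$.

For even $p$, each $V_m$ consists of the polynomials of degree at most $p-1$ on $X$, modulo constants. Its dimension is $\min\{p-1,M\}=D$, so it equals $W$ when $D=M$. □

We can treat the coordinates separately and absorb constants in $b$. It therefore suffices to find rational $a_h$ such that

$$\operatorname{conv}\gamma([0,M])\subseteq\Big\{\sum_{h=1}^Da_h\gamma(t_h):t\in[0,M]^D\Big\}. \tag{5}$$

**Case 1: $D=M$.** We find a point at which $t\mapsto\sum_h a_h\gamma(t_h)$ vanishes and has invertible derivative.

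Write $M=2k+1$ and $f^\pm(x)=f(x)\pm f(M-x)$. The space $W$ splits into a symmetric part $W_+$ and an antisymmetric part $W_-$. Their bases are $\sigma_1^+,\dots,\sigma_k^+$ and $\sigma_1^-,\dots,\sigma_{k+1}^-$, respectively. Computing increments shows that:

- $\gamma(M/2)\in W_+$ has a nonzero coefficient on every $\sigma_m^+$, $m\le k$;
- $\gamma'(M/2)\in W_-$ has a nonzero coefficient on $\sigma_{k+1}^-$.

We claim that there are rational $z_m\in(m-1,m)$, for $1\le m\le k$, such that:

1. any $k$ of $\gamma(M/2),\gamma(z_1)^+,\dots,\gamma(z_k)^+$ form a basis of $W_+$;
2. $\gamma'(z_1)^+,\dots,\gamma'(z_k)^+$ form a basis of $W_+$;
3. $\gamma'(M/2),\gamma'(z_1)^-,\dots,\gamma'(z_k)^-$ form a basis of $W_-$.

These conditions ask that finitely many determinants be nonzero. Each determinant is a polynomial on $\prod_{m\le k}(m-1,m)$. By Lemma 1, $\sigma_m$ lies in the span of $\gamma'$ on $(m-1,m)$, and hence in the span of $\gamma$ there. If a determinant vanished identically, multilinearity would make it vanish after replacing each $\gamma(z_m)$ or $\gamma'(z_m)$ by $\sigma_m$. The bases and the two coefficient observations above exclude this. Finitely many nonzero polynomials are simultaneously nonzero at some rational point of the box, which proves the claim.

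Set $z_{k+1}=M/2$ and $z_{M+1-m}=M-z_m$. Since $\gamma(z_m)^+=\gamma(z_m)+\gamma(M-z_m)$, condition 1 gives a relation

$$\sum_{h=1}^Ma_h\gamma(z_h)=0$$

whose coefficients are all rational and nonzero. This includes $k=0$, where $\gamma(1/2)=0$.

The vectors $\gamma'(z_m)$ and $\gamma'(M-z_m)$ have the same span as $\gamma'(z_m)^+$ and $\gamma'(z_m)^-$. By conditions 2 and 3, the vectors $\gamma'(z_h)$ form a basis of $W$. The inverse function theorem now shows that the right side of (5) contains a neighborhood of zero. Multiplying all $a_h$ by a large integer proves (5).

**Case 2: $p$ is even and $D=p-1$.** Take $a_h=(-1)^{h-1}$. If $s$ is the distribution function of a probability measure $\mu$ on $[0,M]$, then

$$\int\gamma\,d\mu=\gamma(M)-\int_0^M\gamma'(t)s(t)\,dt.$$

Since $D$ is odd, we similarly have

$$\sum_h a_h\gamma(t_h)=\gamma(M)-\int_0^M\gamma'(t)u(t)\,dt,\qquad u(t)=\sum_h a_h\mathbf 1[t\ge t_h].$$

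The entries of $\gamma'$ are polynomials of degree less than $D$. It suffices to choose the $t_h$ so that $u$ and $s$ have the same moments of orders $0,\dots,D-1$.

First let $s$ be any measurable function with $\epsilon\le s\le1-\epsilon$, where $\epsilon>0$. Over polynomials $Q$ of degree less than $D$, minimize

$$J(Q)=\int_0^M\big[(t^D+Q(t))_+-s(t)Q(t)\big]\,dt.$$

A minimizer exists because $J(Q)\ge\epsilon\int_0^M|Q|$. The polynomial $t^D+Q$ has finitely many zeros, so we may differentiate under the integral. At a minimizer, $\mathbf 1[t^D+Q(t)>0]$ therefore has the required moments.

A monic polynomial of odd degree $D$ has an odd number of sign changes, at most $D$, and the first is from negative to positive. Clamp these points to $[0,M]$ and append pairs of copies of $M$. This gives the required $t_1,\dots,t_D$.

For general $s$, apply the argument to $\epsilon+(1-2\epsilon)s$. Then let $\epsilon\to0$ along a subsequence on which $(t_h)\in[0,M]^D$ converges. □

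### A.2 Proof of Theorem 2 and Corollary 1

We use three published results.

**Label Cover [17, 18, 19].** An instance is a bipartite graph with edge set $E$ and a map $\pi_e:[N]\to[N]$ for every edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\epsilon>0$, there are constants $N,\Delta$ for which it is NP-hard to distinguish the following cases, on graphs with degrees between $1$ and $\Delta$:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most $\epsilon|E|$ edges.

**Warren's theorem [13].** If $m\ge H$, then $m$ real polynomials of degree at most $p$ in $H$ variables have at most $(4epm/H)^H$ strict sign patterns.

**Littlewood–Offord–Erdős [20].** Suppose $|r_1|,\dots,|r_n|>\delta$ and the $\xi_j$ are independent fair bits. Then $\sum_j\xi_jr_j$ lies in any given closed interval of length $\delta$ with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$.

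By adding unused neurons, we may assume $H=D-1\ge1$. For $a\in\mathbb R^H$, define

$$Z_a=\Big\{\sum_{h=1}^Ha_h\gamma(t_h):t\in\mathbb R^H\Big\}.$$

An $(H,1)$-network with read-out weights $a$ has the form

$$G(x)=G(0)+\sum_i g_i(x_i),\qquad g_i(0)=0,\quad g_i\in Z_a. \tag{6}$$

By Lemma 1, we can choose rational $\kappa_0,\dots,\kappa_D\in[0,M]$ whose images under $\gamma$ are affinely independent. Fix a rational affine map $\Lambda:\mathbb R^M\to\mathbb R^D$ that sends $\gamma(\kappa_0)$ to zero and $\gamma(\kappa_j)$ to the $j$-th unit vector.

**Step 1: narrow networks permit only short lists.**

**Lemma 2.** *There is $L=L(p,B)$ with the following property. Let $N\ge1$, $\tau>0$, $a\in\mathbb R^H$ and $\lambda\in\mathbb R^N$. Suppose that for every $f:[N]\to\{0,\dots,D\}$, some $s\in Z_a$ satisfies*

$$\Big|\Lambda_j(s)-\sum_{n:f(n)=j}\lambda_n\Big|\le\tau/4\qquad(1\le j\le D).$$

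*Then fewer than $L$ entries of $\lambda$ have absolute value at least $\tau$.*

*Proof.* Put $m=\lceil(8ep(M+2))^{D-1}\rceil$ and $L=2Dm$. If the conclusion fails, at least $Dm$ of these entries have the same sign. Divide $Dm$ of them into $D$ ordered groups of size $m$. In each group, the $m+1$ partial sums are monotone, with gaps of at least $\tau$. Let $\theta_{j,1},\dots,\theta_{j,m}$ be the midpoints of the gaps in group $j$.

Choose any initial segment of each group. Let $f$ send the segment in group $j$ to $j$, and send all other indices to zero. Applying the hypothesis to these choices shows that the $Dm$ functions

$$t\longmapsto\Lambda_j\Big(\sum_h a_h\gamma(t_h)\Big)-\theta_{j,l}$$

have at least $(m+1)^D$ strict sign patterns on $\mathbb R^H$.

Cutting each axis at $0,\dots,M$ gives $(M+2)^H$ boxes. On each box, these functions are polynomials of degree at most $p$. Warren's theorem and $D/H\le2$ give

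$$(m+1)^D\le\big(8ep(M+2)m\big)^{D-1}\le m^D,$$

a contradiction. □

The constant $L$ does not depend on $N$, $\tau$ or $a$. We can therefore take Label Cover with $\epsilon=1/(2L^2)$, and then set $\tau=1/(4N^2)$. In what follows, "bounded" means bounded in terms of $p$ and $B$.

**Step 2: a linear system.** Call a quantity $g_i(x)$, with $1\le x\le M$, a *reading* of coordinate $i$. We create two kinds of coordinates.

- For each vertex $v$ and label $n$, create a coordinate $i$ and write $\lambda_{v,n}=(g_i(M)+M^p)/(2M^p)$.
- For each vertex $v$ and map $f:[N]\to\{0,\dots,D\}$, create a coordinate $i$ and write $s_{v,f}=(g_i(1),\dots,g_i(M))$.

Impose the following rational affine equations on the readings:

$$\sum_n\lambda_{v,n}=1\qquad\text{for all }v, \tag{7}$$

$$\Lambda_j(s_{v,f})=\sum_{n:f(n)=j}\lambda_{v,n}\qquad\text{for all }v,f\text{ and }1\le j\le D, \tag{8}$$

$$\lambda_{v,n'}=\sum_{n:\pi_e(n)=n'}\lambda_{u,n}\qquad\text{for all }e=(u,v)\text{ and }n'. \tag{9}$$

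A *unit equation* states that a sum of readings from distinct coordinates equals an integer. We convert each of (7)–(9) into unit equations.

Clear denominators to obtain $\sum_rc_rq_r=c_*$, where the $q_r$ are readings and the coefficients are integers.

- If $c_r<0$, create $|c_r|$ new coordinates $i$, each with the equation $q_r+g_i(M)=0$. Call their readings $g_i(M)$ outputs.
- If $c_r>0$, create $c_r$ new pairs $i,i'$, each with the equations $q_r+g_i(M)=0$ and $g_i(M)+g_{i'}(M)=0$. Call the readings $g_{i'}(M)$ outputs.

Finally, require that the outputs sum to $c_*$.

The residual of the cleared equation is a signed sum of the residuals of its boundedly many unit equations. Hence there is a constant $\delta>0$ such that, if all these residuals have absolute value at most $\delta$, the original equation holds within $\tau/4$.

Let $d_0$ be the number of coordinates so far. Give each coordinate a partner that occurs in no equation, so that $d=2d_0=\Theta(|E|)$. Each unit equation shares coordinates with at most a bounded number $\Gamma$ of others.

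**Lemma 3.** *In the YES case, some $w\in[0,M]^d$ has $\nu_w(0)=d_0M^p$, and its readings $g_i=\gamma(w_i)$ satisfy every unit equation. In the NO case, the readings of every $(H,1)$-network violate at least $\alpha d$ unit equations by more than $\delta$, where $\alpha=\alpha(p,B)>0$.*

*Proof.* Suppose $\ell$ satisfies every edge. In the coordinate for $\lambda_{v,n}$, choose kernel value $0$ if $n=\ell(v)$ and $M$ otherwise. Then $\lambda_{v,n}=\mathbf 1[n=\ell(v)]$. In the coordinate for $s_{v,f}$, choose $\kappa_{f(\ell(v))}$. Equations (7)–(9) hold.

All these readings lie in $[-M^p,M^p]$. The last entry of $\gamma(t)$ is $(M-t)^p-t^p$, which takes every value in that interval as $t$ ranges over $[0,M]$. We can therefore realize all the required copies and negations. Finally, give the partner of coordinate $i$ the value $(M^p-w_i^p)^{1/p}$. This yields $\nu_w(0)=d_0M^p$.

Now take a NO instance and a network (6). Call an edge *good* if its equations (9), and equations (7) and (8) at both endpoints, hold within $\tau/4$. Give each vertex the list

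$$A_v=\{n:|\lambda_{v,n}|\ge\tau\}.$$

By Lemma 2, the endpoints of a good edge $e=(u,v)$ have lists of size less than $L$. Equation (7) gives a label $n'$ with $\lambda_{v,n'}\ge1/(2N)$. The corresponding sum in (9) is at least $1/(4N)$. Thus some $n$ with $\pi_e(n)=n'$ has $\lambda_{u,n}\ge1/(4N^2)=\tau$.

Choose labels independently and uniformly from the lists, and arbitrarily where a list is empty. Each good edge is satisfied with probability at least $1/L^2$. Since $\epsilon=1/(2L^2)$, at most half of the edges are good.

Every other edge is spoiled by a unit equation violated by more than $\delta$, and one unit equation spoils at most $\Delta$ edges. There are therefore at least $|E|/(2\Delta)=\Omega(d)$ such equations. □

*Proof of Corollary 1.* Include the example $(0,d_0M^p)$. For each unit equation, include the input that has the prescribed levels in that equation's coordinates and zero elsewhere. Its label is $d_0M^p$ plus the equation's right side. A network (6) fits these examples exactly if and only if $G(0)=d_0M^p$ and every unit equation holds. Now apply Lemma 3. The labels lie in the allowed range, as checked in the next step. □

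**Step 3: the distribution of examples.** Generate $(x,y)$ as follows.

1. Mark each unit equation independently with probability $1/2$. Let $\mathcal R$ consist of the marked equations that share no coordinate with another marked equation.
2. Keep each equation of $\mathcal R$ independently with probability $1/2$.
3. In the coordinates of kept equations, set $x$ to the levels those equations read. Set all other coordinates to zero.
4. Let $y$ be $d_0M^p$ plus the sum of the right sides of the kept equations.

Each of (7)–(9), taken alone, can be satisfied by readings in $[-M^p,M^p]$. So the right side of a unit equation has absolute value at most $M^p$ times its number of terms. Kept equations use disjoint coordinates, and hence $0\le y\le dM^p$. The distribution can be sampled in polynomial time. In the YES case it is realizable, by Lemma 3.

**Lemma 4.** *There is $c_0=c_0(p,B)>0$ such that, for fixed $K$ and all sufficiently large NO instances, every $(H,K)$-network $F$ satisfies*

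$$\Pr\big[(F(x)-y)^2>c_0d/K^2\big]\ge\tfrac12.$$

*Proof.* First fix an $(H,1)$-network $G$, and let $r_j$ be its residual in unit equation $j$. Conditional on $\mathcal R$,

$$G(x)-y=G(0)-d_0M^p+\sum_{j\in\mathcal R}\xi_jr_j,$$

where the $\xi_j$ are independent fair bits.

Let $Y$ count the equations in $\mathcal R$ with $|r_j|>\delta$. Each equation belongs to $\mathcal R$ with probability at least $2^{-\Gamma-1}$. Lemma 3 gives $\mathbb EY\ge2\beta d$, where $\beta=2^{-\Gamma-2}\alpha$.

Each membership indicator is independent of all but at most $(\Gamma+1)^2$ of the indicators. Thus $\operatorname{Var}Y=O(d)$, and Chebyshev's inequality gives $\Pr[Y<\beta d]=O(1/d)$.

When $Y\ge\beta d$, condition also on the bits of the small residuals and apply the Littlewood–Offord–Erdős bound. For every $z>0$, we get

$$\Pr[|G(x)-y|\le z]\le\frac{2z/\delta+1}{\sqrt{\beta d}}+O(1/d).$$

Take $z=\delta\sqrt{\beta d}/(8K)$. For large $d$, the right side is at most $1/(2K)$, uniformly in $G$.

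At each input, $F$ agrees with one of $K$ fixed $(H,1)$-networks. A union bound proves the lemma with $c_0=\beta\delta^2/64$. □

**Step 4: from a learner to a decision procedure.** Put $c=c_0/4$. Suppose an efficient learner has $\mathbb ER_T<cdT/K^2$ on every realizable distribution, for all sufficiently large $d$.

Given a Label Cover instance, run the learner for $T(d)$ rounds on independent examples from Step 3. Choose a round uniformly, and reject if its loss exceeds $c_0d/K^2$.

In the YES case, regret equals total loss. Markov's inequality bounds the rejection probability by $1/4$. In the NO case, each network is chosen independently of the current example. Lemma 4 then gives rejection probability at least $1/2$.

A constant number of repetitions distinguishes the two cases with bounded error. Instances of bounded size can be solved directly. This puts NP in BPP, a contradiction. □

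### A.3 Proof of Theorem 3

The projection separates into $d$ rational convex quadratic programs in the weights of the $\mu_i$. These can be solved in polynomial time. The entries of $S$ are polynomially bounded multiples of $1/T$, so their bit lengths remain polynomial. The wide version examines $(T+1)^D$ choices per coordinate. Thus both versions are efficient.

Let $g^t$ be the projection and $z^t$ the vector added to $S$ in round $t$. The regret bound for lazy projected gradient descent [15, Chapter 2] states that, for every $g^*\in P^d$,

$$\sum_t\langle z^t,g^t-g^*\rangle\le\frac{\|g^*\|_2^2}{2\eta}+\eta\sum_t\|z^t\|_2^2.$$

Here $\|g^*\|_2^2=O(d)$ and $\|z^t\|_2^2=O(d^3)$. The right side is therefore $O(d^2\sqrt T)$.

The loss $(G_g(x_t)-y_t)^2$ is convex in $g$. Its gradient at $g^t$ differs from $z^t$ by at most $1/T$ in each of $d$ entries, which contributes $O(d)$ in total. Rounding a comparator $w$ to $I_T^d$ changes each output by $O(d/T)$ and the total loss by $O(d^2)$. Consequently,

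$$\sum_t(G_{g^t}(x_t)-y_t)^2-\min_{w\in[0,M]^d}\sum_t(\nu_w(x_t)-y_t)^2=O(d^2\sqrt T). \tag{10}$$

For the wide version, Theorem 1 represents each $g_i^t$ exactly, up to a constant. Rounding those kernels to $I_T$ gives error $O(1/T)$, and the search does at least as well. Hence $|F_t-G_{g^t}|=O(d/T)$ on $X^d$. This adds $O(d^2)$ to (10).

For the single-neuron version, $\nu_w(x_t)$ is a sum of $d$ independent variables in $[0,M^p]$, with mean $G_{g^t}(x_t)$. Therefore

$$\mathbb E(\nu_w(x_t)-y_t)^2\le(G_{g^t}(x_t)-y_t)^2+\tfrac14M^{2p}d.$$

Sampling $w$ with fair bits to total variation error $1/T$ adds only $O(d^2)$ to the total expected loss. Summing over the rounds and applying (10) completes the proof. □
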